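# Online Linear Optimization with Approximation Algorithms That Are Trusted Only on the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Known reductions from online linear optimization to an $\alpha$-approximation oracle need the oracle's guarantee on a cone of inputs that is given in advance. We ask what is achievable when the guarantee is promised only on non-negative combinations of the losses that actually occur.

In dimension $d$, we give an algorithm that calls the oracle twice per round on average, only on combinations of past losses, and has $\alpha$-regret $O(\min\{1/\log T,\ T^{-\tilde\Omega(1/\sqrt d)}\})$ after $T$ rounds. For every fixed $\alpha\ne1$, the first term is optimal already in dimension $\mathrm{polylog}(T)$, even for algorithms that make polynomially many arbitrary queries. For algorithms that query only combinations of past losses, the exponent in the second term cannot exceed $\tilde O(d^{-1/3})$. An exact oracle, by contrast, gives regret $\tilde O(d^{3/4}T^{-1/2})$.

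Our main tool bounds the length of a threshold pattern with margin $\epsilon$ in $\mathbb R^d$ by $(2/\epsilon)^{\tilde O(\sqrt d)}$, where a packing argument gives exponent $d$.

## 1 Introduction

This paper studies *Online Linear Optimization* (OLO) when the feasible set $\mathcal K\subset\mathbb R^d$ is available only through an approximation algorithm. On each of $T$ rounds a player picks a point of $\mathcal K$ and then sees a linear loss or payoff. If the approximation ratio is $\alpha$, performance is measured by the *$\alpha$-regret*, which compares the player's average with $\alpha$ times that of the best fixed point.

Kakade, Kalai and Ligett [12] obtained $\alpha$-regret $O(T^{-1/2})$ from any such oracle. Garber [8] reduced the number of oracle calls by means of a separation-or-decomposition procedure. Hazan, Hu, Li and Li [10] then reached the optimal regret with logarithmically many calls per round. All three reductions call the oracle on artificial inputs, such as iterates of the Ellipsoid method. They therefore take $\alpha$ to be the worst ratio over a known cone, which in [8] is all of $\mathbb R^d_+$.

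The ratio of an algorithm depends, however, on the family of instances. Metric TSP, one of the examples in [8], has a constant ratio only because of the triangle inequality. That cone happens to be known. In general the losses may have structure that the player cannot describe, and on which the algorithm does much better than in the worst case. This suggests the following question.

*Can the player compete with the ratio that the oracle achieves on the cone spanned by the actual losses, and at what rate?*

We show that the player can, and that the rate is very different from the one for a known cone (see Table 1). In dimension polylogarithmic in $T$ or higher, the optimal $\alpha$-regret is $\Theta(1/\log T)$ for every fixed $\alpha\neq1$. In particular, no bound of the form $\mathrm{poly}(d)\,T^{-c}$ is possible with polynomially many calls. In fixed dimension, and with queries confined to combinations of past losses, the rate is polynomial. Its exponent lies between $d^{-1/2}$ and $d^{-1/3}$, up to logarithmic factors. We do not determine this exponent exactly, but it is far larger than the $1/d$ that discretization suggests. The slow rates are caused by approximation: an exact oracle still yields $\tilde O(T^{-1/2})$ under the same promise.

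| Reference | Guarantee holds on | Ratio | $\alpha$-regret |
|---|---|---|---|
| [12, 8, 10] | a known cone | any | $O(T^{-1/2})$ |
| Theorem 2 | the cone of the losses | any | $O(\min\{1/\log T,\ T^{-\tilde\Omega(d^{-1/2})}\})$ |
| Theorem 3 | the cone of the losses | $\alpha=1$ | $O((d\log T)^{3/4}\,T^{-1/2})$ |
| Theorem 4 | the cone of the losses | $\alpha\ne1$ | $\Omega(d^{-1/3}\,T^{-\tilde O(d^{-1/3})})$ |
| Theorems 4, 5 | the cone of the losses | $\alpha\ne1$ | $\Omega(1/\log T)$ if $d\ge\mathrm{polylog}(T)$ |

*Table 1: Expected average $\alpha$-regret, omitting the dependence on $\alpha$ and on norm bounds. Theorem 4 allows any number of queries on combinations of past losses. Theorem 5 allows polynomially many arbitrary queries.*

Technically, the difficulty is that the oracle may overfit. Each answer can be good for all past losses and bad for all future ones. We call such a sequence a *ladder*. Building on the infeasible projections of [8], we show that long ladders are the only obstacle to low $\alpha$-regret.

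The main work is to bound the length of a ladder. An entropy argument finds an interval on which the low-order moments of the ladder barely change. On this interval the sign pattern forces the matrix of inner products to have small trace norm. Factoring that matrix anew doubles the margin, while the length shrinks by a factor of only $\exp(\tilde O(\sqrt d))$.

### 1.1 Additional related work

Ladders are a form of the *fat threshold dimension* of linear functions. Assos et al. [2] used threshold dimensions to learn with an exact ERM oracle; see [11, 3] for limitations and later developments. Our algorithm borrows their idea of learning over a growing pool of oracle answers and charging the failures to a threshold pattern.

The dimension-free bound on ladders is a classical consequence of Hilbert's inequality (compare [14]). Dimension-free logarithmic rates also arise in high-dimensional calibration [15, 6], where Fishelson and Mohri [7] recently connected harmonic weights with the Hilbert transform. Calibrated forecasts that are averages of past losses can be passed to our oracle, so we claim no novelty for the logarithmic half of the upper bound. To our knowledge, the exponent $\tilde O(\sqrt d)$, the regret lower bounds, and the separation between exact and approximate oracles are new.

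Searching for a time scale at which averages are stable is the idea behind selective prediction [5, 16]. Our long ladders start from the dyadic decomposition and random hashing that give the $O(\log^3 n)$ bound on the approximate rank of the greater-than matrix [1].

### 1.2 Organization of the paper

Section 2 defines the setting and collects basic tools. Section 3 bounds the length of ladders. Section 4 gives the online algorithms, and Section 5 the lower bounds. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Online linear optimization with an oracle trusted on the data

Let $\mathcal K\subset\mathbb R^d_+$ be a compact set of vectors of norm at most $R$. An oblivious adversary fixes $f_1,\dots,f_T\in\mathbb R^d_+$ of norm at most $F$, where $T\ge2$. These are losses if $\alpha\ge1$ and payoffs if $0<\alpha<1$. On round $t$ the player chooses $x_t\in\mathcal K$ and then observes $f_t$. As in [8],

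$$\alpha\text{-regret}=\begin{cases}\frac1T\sum_t x_t\cdot f_t-\alpha\min_{x\in\mathcal K}\frac1T\sum_t x\cdot f_t&\text{if }\alpha\ge1,\\[3pt] \alpha\max_{x\in\mathcal K}\frac1T\sum_t x\cdot f_t-\frac1T\sum_t x_t\cdot f_t&\text{if }\alpha<1.\end{cases}$$

The oracle is a map $\mathcal O:\mathbb R^d_+\to\mathcal K$. For $\alpha\ge1$, it is *valid at $c$* if $\mathcal O(c)\cdot c\le\alpha\min_{x\in\mathcal K}x\cdot c$. For $\alpha<1$, it is valid at $c$ if $\mathcal O(c)\cdot c\ge\alpha\max_{x\in\mathcal K}x\cdot c$. Our only assumption on the oracle is that

$$\mathcal O\text{ is valid at every }c\in\mathrm{cone}(f_1,\dots,f_T).\tag{1}$$

The player knows $d,T,R,F,\alpha$, but not $\mathcal K$, and plays only points that the oracle has returned. No other point is known to be feasible, since shrinking $\mathcal K$ to the returned points preserves the validity of the answers.

An algorithm is *in-cone* if every query made before playing $x_t$ lies in $\mathrm{cone}(f_1,\dots,f_{t-1})$. For $t=1$ this cone is $\{0\}$. Both of our algorithms are in-cone.

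### 2.2 Additional notation

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the trace norm. The unit ball is $\mathcal B$, and $\mathrm{CH}$ denotes the convex hull. The relation $X\lesssim Y$ means $X\le CY$ for a universal constant $C$.

### 2.3 Basic tools

We use the standard guarantee of Online Gradient Descent (OGD).

**Lemma 1** ([17]). *Let $\mathcal S\subseteq\mathcal B$ be convex and compact. Run projected OGD on $\mathcal S$ with step size $1/\sqrt m$, on possibly adaptive loss vectors $h_1,\dots,h_m$ of norm at most $2$. Its iterates $w_i$ satisfy $\frac1m\sum_i(w_i-w)\cdot h_i\le4/\sqrt m$ for all $w\in\mathcal S$.*

**Definition 1** (Ladder). An *$\epsilon$-ladder* of length $n$ is a sequence of pairs $(a_s,b_s)\in\mathcal B\times\mathcal B$, $s\in[n]$, such that

$$a_s\cdot b_t\ge\epsilon\quad\text{for }s\le t,\qquad\qquad a_s\cdot b_t\le0\quad\text{for }s>t.$$

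We let $N(d,\epsilon)$ be the greatest length of an $\epsilon$-ladder in $\mathbb R^d$.

The points $b_t$ of a ladder are $\epsilon$-separated, so $N(d,\epsilon)\le(1+2/\epsilon)^d$. The other classical bound is dimension-free.

**Lemma 2.** $N(d,\epsilon)\le e^{1+\pi/\epsilon}$.

*Proof.* Hilbert's inequality [9] states that the matrix with zero diagonal and off-diagonal entries $1/(t-s)$ has operator norm at most $\pi$. Applying it in each coordinate gives

$$\pi n\ \ge\ \sum_{s\ne t}\frac{a_s\cdot b_t}{t-s}\ \ge\ \epsilon\sum_{k=1}^{n-1}\frac{n-k}{k}\ \ge\ \epsilon n(\ln n-1).\qquad\square$$

## 3 Bounding the Length of Ladders in $\mathbb R^d$

This section proves our main technical result.

**Theorem 1.** *There is a universal constant $C$ such that, for all $d\ge1$ and $\epsilon\in(0,1]$,*

$$N(d,\epsilon)\le(2/\epsilon)^{C\sqrt d\,\ln^2(2d)}.$$

Fix a ladder of length $n$ and write $A_{st}=a_s\cdot b_t$. Lift each pair to the vector

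$$\psi_s=\tfrac1{\sqrt5}\,(1,\ a_s,\ b_s,\ a_s\otimes a_s,\ b_s\otimes b_s)\in\mathbb R^D,\qquad D=1+2d+2d^2 .$$

For an interval $I\subseteq[n]$, let $\rho(I)$ be the average of $\psi_s\psi_s^\top$ over $s\in I$. This matrix is positive semidefinite and has trace at most $1$. We call $I$ *$r$-stable* if it splits into $r$ intervals $I_1,\dots,I_r$ of equal length with

$$\frac1r\sum_{i=1}^r\big|\rho(I_i)^{1/2}-\rho(I)^{1/2}\big|^2\le\frac1{r^2}.$$

**Lemma 3** (Finding a stable interval). *Let $r\ge2$ be an integer and $\ell=\lceil r^2\ln D\rceil$. If $n\ge r^\ell$, then there is an $r$-stable interval of length at least $n/(2r^\ell)$.*

*Proof.* Discard at most half of the indices from the end, so that $r^\ell$ divides the number that remain. Split these recursively into $r$ equal intervals, to depth $\ell$.

The entropy $H(\rho)=-\mathrm{Tr}\,\rho\ln\rho$ lies in $[0,\ln D]$ at every node of this tree. The differences between its averages at consecutive depths sum to at most $\ln D$. Hence some node, with matrix $\rho$ and with matrices $\rho_1,\dots,\rho_r$ at its children, satisfies

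$$\frac1{r^2}\ \ge\ H(\rho)-\frac1r\sum_iH(\rho_i)\ =\ \frac1r\sum_i\mathrm{Tr}\big[\rho_i\ln\rho_i-\rho_i\ln\rho-\rho_i+\rho\big].$$

The equality uses $\rho=\frac1r\sum_i\rho_i$. We work on the range of $\rho$, which contains the range of each $\rho_i$.

Let $(\lambda_p,u_p)$ and $(\mu_q,v_q)$ be the eigenpairs of $\rho_i$ and $\rho$. The inequality $\ln z\le z-1$ at $z=\sqrt{\mu/\lambda}$ gives $\lambda\ln(\lambda/\mu)-\lambda+\mu\ge(\sqrt\lambda-\sqrt\mu)^2$. So the $i$th trace equals

$$\sum_{p,q}(u_p\cdot v_q)^2\Big(\lambda_p\ln\frac{\lambda_p}{\mu_q}-\lambda_p+\mu_q\Big)\ \ge\ \sum_{p,q}(u_p\cdot v_q)^2\big(\sqrt{\lambda_p}-\sqrt{\mu_q}\big)^2=\big|\rho_i^{1/2}-\rho^{1/2}\big|^2 .\qquad\square$$

Between neighboring parts of a stable interval, the entries $A_{st}$ have a small average. This is not enough for our purpose, because rare large entries could carry the trace norm. The next lemma controls them by also averaging $A$ against the square of a test matrix. This is the reason for including the tensor squares in $\psi_s$.

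**Lemma 4** (Singular values on a stable interval). *Let $r\ge4$ and let $I$ be $r$-stable. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix $(A_{st}/|I|)_{s,t\in I}$. Then for every $k$,*

$$(k\sigma_k)^3\ \lesssim\ \frac{\sqrt k}{r^2}+\frac1{\sqrt r}.$$

*Proof.* Put $\theta=k\sigma_k$ and assume $\theta>0$. The matrix is a product of two matrices of Euclidean norm at most $1$, so $\sum_l\sigma_l\le1$ and $\theta\le1$.

By Markov's inequality, at least $3r/4$ of the parts satisfy $|\rho(I_i)^{1/2}-\rho(I)^{1/2}|\le2/r$. Keep only these, and rename them $I_1,\dots,I_q$ from left to right. Note that $q-1\ge r/2$. Write $\rho=\rho(I)$ and $\rho_i=\rho(I_i)$, and let $\mathbb E$ and $\mathbb E_i$ denote averages over $I$ and $I_i$. Throughout, a prime marks the analogous object built from the vectors $b_t$ in place of $a_s$.

*Step 1: consequences of stability.* We have

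$$\rho_i-\rho=(\rho_i^{1/2}-\rho^{1/2})\,\rho_i^{1/2}+\rho^{1/2}\,(\rho_i^{1/2}-\rho^{1/2}).$$

It follows that $\|\rho_i-\rho\|_*\le4/r$, and that for any matrices $U,V$,

$$\big|U(\rho_i-\rho)V^\top\big|\le\frac2r\Big(\|U\|\,\|V\rho_iV^\top\|^{1/2}+\|U\rho U^\top\|^{1/2}\,\|V\|\Big).\tag{2}$$

Let $\Delta_i=\mathbb E_i[aa^\top]-\mathbb E[aa^\top]$. Reading off blocks of $\rho_i-\rho$ gives

$$\big|\mathbb E_i[a]-\mathbb E[a]\big|\le20/r,\qquad\|\Delta_i\|_*\le20/r.\tag{3}$$

Let $\bar\Delta_i=(\Delta_i^2)^{1/2}$ and $S=\sum_{i\le q}\bar\Delta_i$. Then $\mathrm{Tr}\,S\le20$ and $\Delta_i\preceq\bar\Delta_i\preceq S$.

*Step 2: the test matrix.* Write the singular value decomposition as

$$A_{st}=\sum_l\sigma_l\,u_l(s)\,u'_l(t),\tag{4}$$

where each of the families $(u_l)$ and $(u'_l)$ is orthonormal with respect to $\mathbb E$. Then $(u_1(s),\dots,u_k(s))=Pa_s$, where $P$ is the $k\times d$ matrix with rows $\mathbb E[u'_l(t)\,b_t]/\sigma_l$. Bessel's inequality gives $|P|^2\le\sigma_k^{-2}=k^2/\theta^2$. In the same way $(u'_1(t),\dots,u'_k(t))=P'b_t$, with $|P'|^2\le k^2/\theta^2$.

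A positive semidefinite form of trace $\tau$ has norm at most $8\tau/k$ on a subspace of codimension at most $k/8$. Apply this to $PP^\top$ and to $P'P'^\top$, and intersect the two subspaces. On the intersection, the forms $PSP^\top$ and $P'S'P'^\top$ have trace at most $160k/\theta^2$. Apply the same fact to these two forms. We obtain an orthogonal projection $\Pi$ on $\mathbb R^k$, of rank at least $k/2$, with

$$\|\Pi P\|^2\lesssim k/\theta^2,\qquad\|\Pi PSP^\top\Pi\|\lesssim1/\theta^2,\tag{5}$$

and with the same bounds for $P',S'$. Define

$$y_s=\Pi Pa_s,\qquad y'_t=\Pi P'b_t,\qquad B_{st}=y_s\cdot y'_t .$$

Then $\mathbb E[yy^\top]=\Pi$. Also $\mathbb E_i[yy^\top]=\Pi+\Pi P\Delta_iP^\top\Pi$, so (5) gives

$$\|\mathbb E_i[yy^\top]\|\lesssim1/\theta^2.\tag{6}$$

*Step 3: three moments.* For $p\in\{0,1,2\}$, let $M^p=\mathbb E[a\otimes y^{\otimes p}]$ and $M^p_i=\mathbb E_i[a\otimes y^{\otimes p}]$. The inner product $M_i^p\cdot M_j'^p$ is the average of $A_{st}(B_{st})^p$ over $I_i\times I_j$. We claim that

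$$\begin{aligned}|M^0|&\le1,&\quad|M^0_i-M^0|&\lesssim1/r,\\ |M^1|&\le1,&|M^1_i-M^1|&\lesssim1/(\theta\sqrt r),\\ |M^2|&\le\sqrt k,&|M^2_i-M^2|&\lesssim\sqrt k/(\theta^2r),\end{aligned}\tag{7}$$

and that the primed moments obey the same bounds.

The first line follows from (3).

In the second line, $|M^1|\le1$ is Bessel's inequality. For the difference, (3) and (5) give

$$|M_i^1-M^1|=|\Delta_iP^\top\Pi|\le|\bar\Delta_i^{1/2}|\cdot\|\bar\Delta_i^{1/2}P^\top\Pi\|\lesssim\frac1{\theta\sqrt r}.$$

In the third line, $|M^2|^2$ is the average of $(a_s\cdot a_t)(y_s\cdot y_t)^2$ over $I\times I$, which is at most $|\Pi|^2\le k$. For the difference, write $y=U\psi$ and $a\otimes y=V\psi$. By (5), $\|U\|$ and $\|V\|$ are $O(\sqrt k/\theta)$. Up to the order of its entries, $M_i^2-M^2$ is the matrix $U(\rho_i-\rho)V^\top$. We have $\|U\rho U^\top\|\le1$. Since $|a|\le1$, (6) gives

$$\|V\rho_iV^\top\|=\max_{|W|=1}\mathbb E_i[(a^\top Wy)^2]\le\max_{|W|=1}\mathbb E_i|Wy|^2\lesssim1/\theta^2 .$$

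Substituting these bounds in (2) completes the proof of (7).

*Step 4: using the signs.* Let $\hat{\mathbb E}$ denote expectation when $i$ is uniform in $[q-1]$ and $(s,t)$ is uniform in $I_i\times I_{i+1}$.

Fix $p\in\{0,2\}$, drop it from the notation, and put $e_i=M_i-M$. Since $(B_{st})^p\ge0$, and $A_{st}\le0$ for $s>t$, we have $M_{i+1}\cdot M'_i\le0$. Therefore

$$\begin{aligned}\sum_{i<q}M_i\cdot M'_{i+1}&\le\sum_{i<q}\big(M_i\cdot M'_{i+1}-M_{i+1}\cdot M'_i\big)\\&=M\cdot(e'_q-e'_1)+(e_1-e_q)\cdot M'+\sum_{i<q}\big(e_i\cdot e'_{i+1}-e_{i+1}\cdot e'_i\big).\end{aligned}$$

If $|M|,|M'|\le\Lambda$ and all $|e_i|,|e_i'|\le\Lambda/r$, the last line is at most $6\Lambda^2/r$. By (7) we may take $\Lambda=O(1)$ for $p=0$ and $\Lambda=O(\sqrt k/\theta^2)$ for $p=2$. Dividing by $q-1\ge r/2$ gives

$$\hat{\mathbb E}[A_{st}]\lesssim\frac1{r^2},\qquad\hat{\mathbb E}[A_{st}B_{st}^2]\lesssim\frac{k}{\theta^4r^2}.$$

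Under $\hat{\mathbb E}$ we always have $A_{st}\ge0$. The Cauchy–Schwarz inequality thus yields

$$\hat{\mathbb E}[A_{st}B_{st}]\lesssim\frac{\sqrt k}{\theta^2r^2}.\tag{8}$$

On the other hand, (4) gives $M^1\cdot M'^1=\sum_{l\le k}\sigma_l\Pi_{ll}\ge\theta/2$. By the second line of (7) and $\theta\le1$,

$$\hat{\mathbb E}[A_{st}B_{st}]\ge\frac\theta2-O\Big(\frac1{\theta^2\sqrt r}\Big).$$

Comparing this with (8) and multiplying by $\theta^2$ proves the lemma. $\square$

*Proof of Theorem 1.* Let $r=\lceil C_1d^{1/4}\rceil$ for a large universal constant $C_1$, and let $\ell=\lceil r^2\ln D\rceil$. Consider an $\epsilon$-ladder of length $n\ge r^\ell$, and let $I$ be the interval given by Lemma 3. The matrix $A$ has rank at most $d$, so Lemma 4 gives

$$\sum_k\sigma_k\lesssim\sum_{k\le d}\Big(\frac{k^{-5/6}}{r^{2/3}}+\frac{1}{k\,r^{1/6}}\Big)\lesssim C_1^{-2/3}+C_1^{-1/6}\,d^{-1/24}\ln(2d).$$

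Since $d^{-1/24}\ln(2d)$ is bounded, we can choose $C_1$ so that $\sum_k\sigma_k\le1/8$.

Using (4), define for $s\in I$ the vectors $\tilde a_s=(\sqrt{2\sigma_l}\,u_l(s))_l$ and $\tilde b_s=(\sqrt{2\sigma_l}\,u'_l(s))_l$ in $\mathbb R^d$. They satisfy $\tilde a_s\cdot\tilde b_t=2A_{st}$. The average of $|\tilde a_s|^2+|\tilde b_s|^2$ over $I$ is $4\sum_l\sigma_l\le1/2$. Hence both vectors lie in $\mathcal B$ for at least half of the indices in $I$, and these indices form a $2\epsilon$-ladder.

With $Z=4r^\ell$, we have shown that $N(d,\epsilon)\le Z\max\{1,N(d,2\epsilon)\}$. No ladder has margin above $1$, so $N(d,\epsilon)\le Z^{\log_2(2/\epsilon)}$. Finally, $\log_2Z\lesssim\sqrt d\ln^2(2d)$. $\square$

## 4 Algorithms for Approximate and Exact Oracles

### 4.1 Algorithm for an approximate oracle

Let $\bar R=\max\{1,\alpha\}R$. Divide the actions by $\bar R$ and the vectors $f_t$ by $F$. If $\alpha<1$, also replace $f_t$ by $-f_t$ and $\mathcal O(c)$ by $\mathcal O(-c)$. Now $\mathcal K$, $\alpha\mathcal K$ and the losses all lie in $\mathcal B$. The $\alpha$-regret becomes the ordinary regret against $\alpha\mathcal K$, and (1) reads

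$$\mathcal O(c)\cdot c\le u\cdot c\qquad\text{for all }u\in\alpha\mathcal K\text{ and }c\in\mathrm{cone}(f_1,\dots,f_T).\tag{9}$$

This scaling is the only use of the value of $\alpha$, so an upper bound on $\alpha$ would suffice.

We begin with a variant of the separation-or-decomposition procedure of [8] that queries only a given hull of past losses. In exchange, its output is guaranteed to be good only on that hull.

**Lemma 5** (Separation or decomposition on a hull). *Let $y\in\mathcal B$, let $\mathcal G\subseteq\mathcal B\cap\mathrm{cone}(f_1,\dots,f_T)$ be a given polytope, and let $m=\lceil16/\epsilon^2\rceil$. With at most $m$ queries, all in $\mathcal G$, one can find either*

1. *a vector $c\in\mathcal G$ with $(u-y)\cdot c>\epsilon$ for all $u\in\alpha\mathcal K$, or*
2. *an average $p$ of oracle answers with $(p-y)\cdot g\le2\epsilon$ for all $g\in\mathcal G$.*

*Proof.* Run OGD on $\mathcal G$. At the iterate $c_i$, query $v_i=\mathcal O(c_i)$. If $(v_i-y)\cdot c_i>\epsilon$, return $c_i$, which satisfies item 1 by (9). Otherwise give OGD the loss vector $y-v_i$. After $m$ steps, return $p=\frac1m\sum_iv_i$. By Lemma 1, every $g\in\mathcal G$ satisfies

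$$(p-y)\cdot g\le\frac1m\sum_i(v_i-y)\cdot c_i+\epsilon\le2\epsilon.\qquad\square$$

As in [12, 8], the algorithm maintains a possibly infeasible point $y$ that has low regret. It tries to match the loss of $y$ using the pool of decompositions found so far.

> **Algorithm 1: Gradient descent over a pool of decompositions**
>
> 1. Input: $\epsilon\in(0,1/3]$. Set $m=\lceil16/\epsilon^2\rceil$, $J=\lfloor T/m\rfloor$, $\eta=1/(\epsilon J)$ and $y=0$.
> 2. For each phase $j=1,\dots,J$:
>    - (a) Apply Lemma 5 to $y$ and $\mathrm{CH}\{0,g_1,\dots,g_{j-1}\}$. While it returns a separating vector $c$, replace $y$ by the projection of $y+\epsilon c$ onto $\mathcal B$ and apply it again. Let $p_j$ be the average finally returned, and set $y_j=y$.
>    - (b) For the next $m$ rounds, run OGD on $\mathrm{CH}\{p_1,\dots,p_j\}$. Each iterate is an explicit convex combination of oracle answers. Play a sample from this combination.
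>    - (c) Let $g_j$ be the average loss vector of these $m$ rounds. Set $y$ to the projection of $y_j-\eta g_j$ onto $\mathcal B$.
> 3. On the remaining rounds, play any earlier oracle answer.

Apart from oracle calls, the only non-trivial operations are projections onto convex hulls of at most $T$ explicit points.

**Theorem 2** (Main Theorem). *Fix $\epsilon\in(0,1/3]$ and suppose that $T\ge160\,\epsilon^{-6}N(d+1,\epsilon/4)$. Then Algorithm 1 is in-cone, makes at most $2T$ oracle calls, and satisfies $\mathbb E[\alpha\text{-regret}]\le10\bar RF\epsilon$. In particular, for a universal constant $c>0$ and every $T\ge2$, one can guarantee*

$$\mathbb E[\alpha\text{-regret}]=O\Big(\bar RF\cdot\min\Big\{\frac1{\ln T},\ T^{-c/(\sqrt d\,\ln^2(2d))}\Big\}\Big).$$

*Proof.* Write $N=N(d+1,\epsilon/4)$. Since $m\le17/\epsilon^2$, we have $J\ge8N/\epsilon^4$. Fix $u\in\alpha\mathcal K$.

We first study the point $y$. Projection onto $\mathcal B$ does not increase the distance to $u$. By Lemma 5, each update in step (a) lowers $|y-u|^2$ by at least $2\epsilon^2-\epsilon^2=\epsilon^2$. Each update in step (c) raises it by at most

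$$-2\eta\,(y_j-u)\cdot g_j+\eta^2\le5\eta.\tag{10}$$

Initially $|y-u|^2\le1$. So step (a) makes at most $(1+5\eta J)/\epsilon^2\le6/\epsilon^3\le J$ updates in total. The number of oracle calls is therefore at most $2Jm\le2T$. Summing the left side of (10) over the phases also gives

$$\frac1J\sum_j(y_j-u)\cdot g_j\le\frac1{2\eta J}+\frac\eta2\le\epsilon.\tag{11}$$

The total distance travelled by $y$ is at most $6/\epsilon^2+\eta J\le7/\epsilon^2$. We can thus split the phases greedily into at most $8/\epsilon^3$ consecutive runs, such that within a run every $y_j$ is within distance $\epsilon$ of the first one.

Call phase $j$ *bad* if $\min_{i\le j}p_i\cdot g_j>y_j\cdot g_j+5\epsilon$. Consider bad phases $i,j$ in a run whose first point is $y^\circ$.

- If $i\le j$, then $(p_i-y^\circ)\cdot g_j>4\epsilon$, because $j$ is bad.
- If $i>j$, then $g_j$ belongs to the hull used to compute $p_i$. Lemma 5 gives $(p_i-y^\circ)\cdot g_j\le3\epsilon$.

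Hence the pairs

$$a_j=\tfrac1{\sqrt5}\,(p_j-y^\circ,\ -3\epsilon),\qquad b_j=\tfrac1{\sqrt2}\,(g_j,\ 1),$$

taken over the bad phases of the run, form an $(\epsilon/4)$-ladder in $\mathbb R^{d+1}$. There are therefore at most $8N/\epsilon^3\le\epsilon J$ bad phases in all.

By Lemma 1, the expected average loss in phase $j$ is at most $\min_{i\le j}p_i\cdot g_j+\epsilon$. This exceeds $y_j\cdot g_j$ by at most $2+\epsilon$ in a bad phase, and by at most $6\epsilon$ in any other. Together with (11), the average regret over the $J$ phases is at most $9\epsilon$. The remaining rounds add at most $2m/T\le\epsilon$. Undoing the scaling gives the first claim.

By Lemma 2, the condition on $T$ holds for some $\epsilon=O(1/\ln T)$. By Theorem 1, it holds for some $\epsilon=O(T^{-c/(\sqrt d\ln^2(2d))})$. Use the smaller value. If it exceeds $1/3$, the claim follows from the trivial bound $2\bar RF$. $\square$

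### 4.2 Algorithm for an exact oracle

For $\alpha=1$ the dependence on the dimension is only polynomial. We use Follow the Perturbed Leader [13], with a perturbation that is a random non-negative combination of a few stored losses. The losses to store are selected by their ridge leverage scores, as in online row sampling [4]. The details are in the appendix.

**Theorem 3.** *For $\alpha=1$ there is an in-cone algorithm that makes one oracle call per round and has expected regret $O\big(RF\,(d\ln T)^{3/4}\,T^{-1/2}\big)$.*

## 5 Lower Bounds

### 5.1 Long ladders in fixed dimension

We compare two indices by finding the first bit at which they differ, and we suppress the later bits with random tags. To keep the dimension independent of the length, we damp the levels geometrically and reuse coordinates. A correction term, which is the area term of the Heisenberg group, removes the interference from the shared leading bits.

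**Lemma 6.** *For all integers $k\ge2$ and $L\ge1$ there is an $\epsilon$-ladder of length $2^L$ in dimension $O(k^3\ln^2k)$, with $\epsilon=4^{-L/k}/(8k)$. Moreover, there is a unit vector $e\ge0$ such that $-e\le a_s\le e$ and $-e\le b_s\le e$ coordinate-wise for all $s$.*

*Proof.* Set $w=1-1/k$, $\lambda=\sqrt w$, $H=\lceil2k\ln(40k)\rceil$ and $m=160kH$. Then $\lambda^H\le1/(40k)$. Identify an index $s$ with its bits $s_0,\dots,s_{L-1}$, most significant first. Bits at all other positions are $0$.

Divide $\mathbb R^{mH}$ into $H$ blocks of $m$ coordinates. For each block and each word in $\{0,1\}^H$, draw a *tag*: a vector supported on that block, with independent uniform entries $\pm1/\sqrt m$. Let $\tau_i(s)$ be the tag of block $i\bmod H$ and the word $(s_{i-H},\dots,s_{i-1})$.

We claim that the tags can be fixed so that, whenever $s$ and $t$ first differ at position $j$,

$$\Big|\sum_{h=1}^Hw^h\,(t_{j+h}-s_{j+h})\ \tau_{j+h}(s)\cdot\tau_{j+h}(t)\Big|\le\frac14.\tag{12}$$

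The $H$ terms use different blocks. In each term the two words differ, because they include position $j$. So the sum is a combination of independent signs whose squared coefficients add up to at most $k/m$. By Hoeffding's inequality, (12) fails with probability at most $2e^{-m/(32k)}=2e^{-5H}$. The sum is determined by $j\bmod H$ and by $2H$ bits of each of $s$ and $t$. Since $H\cdot16^H\cdot2e^{-5H}<1$, the claim follows.

On $\mathbb R^{mH}\times\mathbb R^{mH}$, let $\mathsf J(p,q)=(q,-p)$, and let $\omega(z,z')=z\cdot\mathsf Jz'$. This form is antisymmetric. For $0\le i<L$ define

$$z_i(s)=\lambda^i\big((1-s_i)\,\tau_i(s),\ s_i\,\tau_i(s)\big),$$

and put

$$z(s)=\sum_iz_i(s),\qquad\chi(s)=\sum_{i<i'}\omega\big(z_i(s),z_{i'}(s)\big),\qquad\Gamma(s,t)=\omega\big(z(s),z(t)\big)+\chi(s)-\chi(t).$$

Expanding gives

$$\Gamma(s,t)=\sum_iw^i(t_i-s_i)\,\tau_i(s)\cdot\tau_i(t)+\sum_{i<i'}\omega\big(z_i(s)-z_i(t),\ z_{i'}(s)+z_{i'}(t)\big).$$

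Let $s<t$ first differ at position $j$. In both sums, the terms with $i<j$ vanish. In the first sum, the term $i=j$ equals $w^j$. The next $H$ terms total at most $w^j/4$ in absolute value, by (12). The rest total at most $kw^{j+H}\le w^j/1600$.

In the second sum only pairs with $i'\equiv i\pmod H$ contribute. Its absolute value is therefore at most

$$4\sum_{i\ge j}\sum_{l\ge1}\lambda^{2i+lH}\le4kw^j\frac{\lambda^H}{1-\lambda^H}\le\frac{4w^j}{39}.$$

Hence $\Gamma(s,t)\ge w^L/2$ for $s<t$. The same geometric series shows that $|\chi(s)|\le1/39$.

Now let

$$a_s=\frac{\big(z(s),\ \chi(s)+w^L/2,\ 1\big)}{\sqrt{4k}},\qquad b_t=\frac{\big(\mathsf Jz(t),\ 1,\ -\chi(t)\big)}{\sqrt{4k}}.$$

Then $a_s\cdot b_t=(\Gamma(s,t)+w^L/2)/(4k)$. Since $\Gamma$ is antisymmetric, this is at most $0$ for $s>t$. For $s\le t$ it is at least $w^L/(8k)\ge\epsilon$, because $w\ge4^{-1/k}$.

For $0\le i<H$, each of the $2m$ coordinates of $z(s)$ or $\mathsf Jz(s)$ in block $i$ has absolute value at most $\frac{40}{39}\lambda^i/\sqrt m$. The last two coordinates of each numerator have absolute value at most $1$. The squares of these bounds sum to at most $2k(40/39)^2+2\le4k$. This gives the vector $e$, and shows that $a_s,b_s\in\mathcal B$. The dimension is $2mH+2=O(k^3\ln^2k)$. $\square$

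### 5.2 Lower bound for in-cone algorithms

Fix $\alpha\ne1$, and let $\beta=|\alpha-1|/(\alpha+1)$ and $R_0=\min\{1,\alpha\}R$.

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $k\ge2$ be an integer, and let $d\ge Ck^3\ln^2k$ and $T\ge2$. Then there is an instance satisfying (1) on which every in-cone algorithm, with any number of oracle calls, has*

$$\alpha\text{-regret}\ \ge\ \frac{\beta R_0F}{64k}\,T^{-2/k}.$$

*In particular, for large $d$ the $\alpha$-regret is $\Omega\big(\beta R_0F\,d^{-1/3}\,T^{-O((\ln^2d/d)^{1/3})}\big)$. It is $\Omega(\beta R_0F/\ln T)$ once $d$ exceeds a constant times $\ln^4T$.*

*Proof.* Take the ladder of Lemma 6 with $L=\lfloor\log_2T\rfloor+1$, and number its pairs from $1$. Its length is at least $T+1$, and its margin satisfies $T^{-2/k}/(16k)\le\epsilon\le1/16$. Let $\varsigma$ be the sign of $\alpha-1$. Define the non-negative vectors

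$$f_t=\frac F2\,(e+b_t,\ e-b_t),\qquad v_s=\frac{R_0}2\,(e+\varsigma\beta a_s,\ e-\varsigma\beta a_s),\qquad v^*=\frac{R_0}{2\alpha}\Big(1+\frac{\varsigma\beta\epsilon}2\Big)(e,\ e),$$

padded with zeros to dimension $d$. Let $\mathcal K=\{v_1,\dots,v_{T+1},v^*\}$. The norm bounds $R$ and $F$ hold, and

$$v_s\cdot f_t=\frac{R_0F}2\big(1+\varsigma\beta\,a_s\cdot b_t\big),\qquad\alpha\,v^*\cdot f_t=\frac{R_0F}2\Big(1+\frac{\varsigma\beta\epsilon}2\Big).\tag{13}$$

We have $(1+\varsigma\beta)/\alpha=1-\varsigma\beta$ and $|a_s\cdot b_t|\le1$. So $v^*$ is optimal for every $f_t$, and hence on the whole cone. By (13), $v_s$ is a valid answer to $c=\sum_t\mu_tf_t$, where $\mu\ge0$, whenever

$$\sum_{t\ge s}\mu_t\le\frac\epsilon2\sum_t\mu_t.\tag{14}$$

Let $\mathcal O(c)=v_{j+1}$, where $j\ge0$ is the least index with $c\in\mathrm{cone}(f_1,\dots,f_j)$. If there is no such index, let $\mathcal O(c)=v_1$. By (14) this oracle satisfies (1).

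On round $t$, an in-cone algorithm has received only points $v_s$ with $s\le t$. By (13), playing any of them contributes at least $\beta R_0F\epsilon/4$ to the regret against $\alpha v^*$. This proves the bound. For the two consequences, take $k=\Theta((d/\ln^2d)^{1/3})$ and $k=L$. $\square$

### 5.3 Lower bound for arbitrary queries

An algorithm might try to guess inputs that involve future losses. A few extra coordinates prevent this.

**Theorem 5.** *There is a universal constant $C$ with the following property. Let $T\ge2$, $Q\ge1$ and $d\ge C\ln^5T\cdot\ln(QT)$. For every algorithm that makes at most $Q$ arbitrary queries, there is an instance satisfying (1) on which $\mathbb E[\alpha\text{-regret}]=\Omega(\beta R_0F/\ln T)$.*

*Proof.* Start from the instance of Theorem 4 with $k=L$, so that $\epsilon=1/(32L)$, and with $F_0=F/\sqrt2$ in place of $F$. Let $\gamma=\epsilon/(4(L+1))$.

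Consider the dyadic intervals of $[2^L]$ that meet $[T]$. There are at most $4T$ of them, on $L+1$ scales. Give each such interval $I$ an independent uniform vector $\zeta_I\in\{\pm1\}^m$, with $m$ chosen below. For each scale, append to $f_t$ the block $(\mathbf 1+\zeta_I,\ \mathbf 1-\zeta_I)$, where $I$ is the interval of that scale containing $t$. Multiply the appended part by a constant so that its norm is $F_0$. Pad the actions with zeros. Conditions (13) and (14) are unaffected.

If a query $c$ has the block $(c^+,c^-)$ at some scale, form the vector $(c^+-c^-)/(c^++c^-)\in[-1,1]^m$ coordinate-wise, with $0/0=0$. Say that $c$ *detects* an interval $I$ of that scale if this vector has inner product greater than $\gamma m$ with $\zeta_I$. The oracle returns $v_{j+1}$, where $j$ is the largest left endpoint of a detected interval, and $j=0$ if none is detected.

We first check validity. By Hoeffding's inequality, all distinct intervals satisfy $|\zeta_I\cdot\zeta_{I'}|\le\gamma m$, except with probability at most $16T^2e^{-\gamma^2m/2}$. In the exceptional case we use the oracle of Theorem 4 instead. Otherwise, let $c=\sum_t\mu_tf_t$ with $\mu\ge0$ and $\sum_t\mu_t=1$. The inner product tested for $I$ is at least $(\mu(I)-\gamma)m$, so every undetected interval has $\mu(I)\le2\gamma$. The rounds after $j$ are covered by at most $L+1$ dyadic intervals with left endpoint greater than $j$. None of these is detected, so their total weight is at most $2\gamma(L+1)=\epsilon/2$. By (14) the answer is valid.

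Next consider a modified run, in which the queries of round $t$ are answered while ignoring all intervals with left endpoint at least $t$. In this run those queries are independent of the ignored vectors $\zeta_I$. By Hoeffding's inequality, the probability that some query detects an ignored interval is at most $4QTe^{-\gamma^2m/2}$. If none does, the true run coincides with the modified one, and on each round $t$ the algorithm holds only points $v_s$ with $s\le t$.

Choose $m=O(\gamma^{-2}\ln(QT))$ so that the two failure probabilities sum to at most $\epsilon/20$. The dimension is then $O(L^5\ln(QT))$. Without a failure, the $\alpha$-regret is at least $\beta R_0F_0\epsilon/4$. In every case it is at least $-\be R_0F_0$, by (13). Its expectation is therefore at least $\beta R_0F_0\epsilon/8$. Some fixed choice of the vectors $\zeta_I$ attains this bound. $\square$

## 6 Open Problems

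The main question left open is whether the best exponent in Theorem 1 is closer to $d^{1/3}$ or to $d^{1/2}$. By John's theorem, a rank-$d$ matrix within $1/3$ of the $n\times n$ greater-than matrix in every entry yields an $\Omega(1/\sqrt d)$-ladder of length $n$ in $\mathbb R^{d+1}$. So an exponent $d^{1/2-c}$ would improve the $\Omega(\log^2n)$ lower bound on its approximate rank [1], which to our knowledge is the best known. It is also open whether queries outside the cone help when $d$ is fixed and $T$ grows.

## Appendix A: Proof Omitted from Section 4.2

*Proof of Theorem 3.* Scale so that $R=F=1$. Let $S_t=f_1+\dots+f_t$, $n=d\log_2(1+T^2)$ and $M=\sqrt T\,n^{-1/4}$. We may assume $n\le T$, since otherwise the bound is trivial.

Let $B_t$ be the matrix whose columns are the losses stored before round $t$. On round $t$, draw $\xi$ with independent coordinates uniform in $[0,M]$, and play

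$$x_t=\mathcal O(S_{t-1}+B_t\xi).$$

Then store $f_t$ if $f_t^\top(I/T+B_tB_t^\top)^{-1}f_t>1$. This algorithm is in-cone. Each stored loss at least doubles $\det(I+TB_tB_t^\top)$, which never exceeds $(1+T^2)^d$. So at most $n$ losses are stored.

The function $\varphi(c)=\min_{x\in\mathcal K}x\cdot c$ is $1$-Lipschitz on $\mathbb R^d$ and non-decreasing in each coordinate. Let $\Phi_t=\mathbb E\,\varphi(S_t+B_{t+1}\xi)$. Then

$$0=\Phi_0\le\Phi_1\le\dots\le\Phi_T\le\varphi(S_T)+nM.$$

A round whose loss is stored costs at most $1$. On any other round, the failed storage test means that $f_t=B_th+v/\sqrt T$ for some $h,v$ with $|h|^2+|v|^2\le1$. Define

$$G(\xi)=\varphi(S_{t-1}+B_t\xi)-\varphi(S_{t-1}+B_t\xi-B_th).$$

Then $|G|\le|B_th|\le2$. Because the oracle is exact at the query, $x_t\cdot B_th\le G(\xi)$. The total variation distance between $\xi$ and $\xi+h$ is at most $\sqrt n/M$. Hence

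$$\mathbb E[x_t\cdot f_t]\le\mathbb E\,G(\xi+h)+\frac{4\sqrt n}M+\frac1{\sqrt T}\le\Phi_t-\Phi_{t-1}+\frac{4\sqrt n}M+\frac2{\sqrt T}.$$

Summing over all rounds gives

$$\mathbb E\sum_tx_t\cdot f_t-\varphi(S_T)\le n+nM+\frac{4T\sqrt n}M+2\sqrt T=O\big(n^{3/4}\sqrt T\big).$$

Dividing by $T$ proves the theorem. $\square$
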